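\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathrm E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}

\title{Whittle's Likelihood under the Matrix Gamma Process Prior:\\ Exact Separation Rates and the Rank of a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

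\begin{document}
\maketitle

\begin{abstract}
Asymptotic theory for Bayesian spectral analysis often passes from Whittle's likelihood to the Gaussian likelihood by contiguity. We ask whether this is possible at the spectral densities that the Bernstein-Hpd-Gamma prior itself generates. In dimension $d\ge2$ it almost surely is not, because a draw from the prior is not real at the frequencies $0$ and $\pi$. We show that the overlap of the two laws has exact order $n^{-\psi^*}(\log n)^{-1/2}$ with an explicit exponent, and that no law with independent Fourier coefficients has a smaller exponent. We then determine the rank of the covariance correction that repairs the approximation. The best total variation distance drops from one to zero at rank $4\lfloor d/2\rfloor\pi^{-2}\log n\log\log n$, for almost every draw, and we obtain its limiting profile. The theorems also cover long memory time series.
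\end{abstract}

\noindent\emph{MSC:} 62M15, 62G20, 60G30, 47B35.\\
\emph{Keywords:} Bayesian nonparametrics, contiguity, Hellinger integral, spectral density matrix, Toeplitz matrix.

\section{Introduction}

Many Bayesian nonparametric methods for stationary time series treat the Fourier coefficients of the data as independent Gaussian variables. This gives Whittle's likelihood. For a univariate Gaussian series with a smooth and positive spectral density, Choudhuri et al.\ (2004) proved that the resulting law and the true law are mutually contiguous, so that posterior consistency can be established as if the coefficients were independent. Meier et al.\ (2020) proved the multivariate version. They applied it to a new prior for the spectral density matrix, a mixture of Bernstein polynomials with weights from a Hermitian positive definite (Hpd) Gamma process. Kirch et al.\ (2019) and Liu et al.\ (2024) obtained contiguity for corrected likelihoods under the same smoothness conditions.

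It is natural to ask whether the prior and the likelihood of Meier et al.\ (2020) fit together: \emph{if the spectral density is drawn from the prior, how well does Whittle's likelihood describe the resulting time series?} The question appears not to have been considered, and its answer depends on the dimension $d$. The prior specifies $f$ on $[0,\pi]$, and a real time series requires $f(-\omega)=\overline{f(\omega)}$. For $d=1$ this extension is continuous. For $d\ge2$ the matrices $f(0)$ and $f(\pi)$ are almost surely not real. The extension then has two jumps, although $f$ is a polynomial on $[0,\pi]$.

We show that the two laws become asymptotically singular and determine the exact rate. We then ask what it takes to do better. Changing the marginal laws of the Fourier coefficients, even to non-Gaussian ones, does not improve the exponent. Adding a matrix of low rank to the covariance succeeds, but only from a sharp threshold on. To leading order this threshold depends on neither the draw nor the hyperparameters. The proofs allow power singularities as well as jumps, so they apply to fractional ARIMA processes too.

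Several lines of earlier work are related. Subba Rao and Yang (2021) gave an exact expression for the difference between the Gaussian and Whittle quadratic forms under short memory. Under long memory, the lowest Fourier coefficients are known to remain correlated (Hurvich and Beltrao, 1993; Robinson, 1995). The determinant of the Toeplitz covariance matrix is described by Fisher--Hartwig formulas, see Widom (1973) for scalar power singularities and Basor et al.\ (2023) for matrix jumps. Yeung and Chan (1993) showed that a jump produces of the order of $\log n$ outlying eigenvalues in circulant preconditioning. Upper bounds for approximation by a circulant plus a matrix of low rank are given by Oseledets and Tyrtyshnikov (2006) and Karnik et al.\ (2019). These results do not determine the distance between the two laws, which depends on all eigenvalues of one covariance matrix relative to the other. To our knowledge the separation rate, its optimality among product laws, and the rank threshold with its profile are new, also in the univariate long memory case. The passage to a convolution operator on a logarithmic scale is a classical idea, used by Landau and Widom (1980) to count the eigenvalues of time and frequency limiting operators.

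Section~\ref{sec:prior} recalls the model and describes the endpoint behavior of the prior. Section~\ref{sec:asym} contains the main results. Two examples are worked out in Section~\ref{sec:ill}, and Section~\ref{sec:concl} discusses consequences and open points. All proofs are in the Appendix.

\section{Endpoint Behavior of the Prior}\label{sec:prior}

We write $\|\cdot\|$ for the Frobenius norm of a matrix and the Hilbert--Schmidt norm of an operator, and $\|\cdot\|_\op$ for the operator norm. Total variation distance is $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the spectral density but not on $n$.

Let $(Z_t)$ be a centered stationary Gaussian series in $\mathbb R^d$ with $\E Z_{t+h}Z_t^T=\int_{-\pi}^\pi f(\omega)e^{ih\omega}d\omega$. Every integrable Hpd function on $(0,\pi)$, extended by $f(-\omega)=\overline{f(\omega)}$, defines such a series. Put
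\[
 \tilde Z_j=n^{-1/2}\sum_{t=1}^nZ_te^{-it\omega_j},\qquad \omega_j=\frac{2\pi j}n,\qquad N=\lceil n/2\rceil-1 .
\]
Let $P^n$ be the law of $(\tilde Z_1,\dots,\tilde Z_N)$. Whittle's law $P_W^n$ is the product of the complex normal distributions $CN_d(0,2\pi f(\omega_j))$, $1\le j\le N$. Their densities are $p^n$ and $p_W^n$.

\begin{assumption}\label{ass}
For $0<\omega<\pi$,
\[
 f(\omega)=\omega^{-2\delta_0}(\pi-\omega)^{-2\delta_\pi}g(\omega),\qquad |\delta_0|,|\delta_\pi|<1/2 .
\]
The function $g$ is continuous and Hpd on $[0,\pi]$ and continuously differentiable on $(0,\pi)$, with $\|g'(\omega)\|\lesssim(\sin\omega)^{\gamma-1}$ for some $\gamma\in(0,1]$.
\end{assumption}

The matrices $g(0)$ and $g(\pi)$ need not be real. For $\theta\in\{0,\pi\}$ let $e^{2u_{\theta,1}},\dots,e^{2u_{\theta,d}}$ be the eigenvalues of $\overline{g(\theta)}^{\,-1}g(\theta)$, which are positive. Define
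\begin{equation}\label{eq:rho}
 \eta_{\theta,l}=\big(\sin^2\pi\delta_\theta+\sinh^2u_{\theta,l}\big)^{1/2},\qquad
 \rho_{\theta,l}(\xi)=\frac{\eta_{\theta,l}}{(\cosh^2\pi\xi+\sinh^2u_{\theta,l})^{1/2}},\quad \xi\in\mathbb R .
\end{equation}
Note that $\sup_\xi\rho_{\theta,l}(\xi)<1$. Let $\nu$ be the number of nonzero $\eta_{\theta,l}$, and if $\nu>0$ let $\bar\eta$ be the geometric mean of these numbers. The endpoint $\theta$ contributes $d$ to $\nu$ if $\delta_\theta\ne0$, and the rank of $\Im g(\theta)$ otherwise. So $\nu=0$ if and only if $f$ is continuous and positive definite on the whole circle. The true spectral densities admitted by Meier et al.\ (2020) satisfy Assumption~\ref{ass} with $\nu=0$.

The Bernstein-Hpd-Gamma prior is the law of
\begin{equation}\label{eq:prior}
 f(\omega)=\sum_{j=1}^k\Phi(I_{j,k})\,b(\omega/\pi\mid j,k-j+1),\qquad I_{j,k}=\big((j-1)\pi/k,\,j\pi/k\big],
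\end{equation}
where $b$ is the Beta density and the random degree $k$ is independent of $\Phi$. The Hpd Gamma process $\Phi$ puts mass $rU$ at $x$ for each point $(x,U,r)$ of a Poisson process with mean measure
\[
 r^{-1}e^{-\beta(x,U)r}\,dr\,\alpha(x,dU)\,dx .
\]
Here $U$ ranges over the positive semidefinite matrices of trace one, and the mean measure integrates $\min(1,r)$.

\begin{thm}\label{th:prior}
Suppose that $\alpha(x,\cdot)$ is nonzero and has a Lebesgue density for almost every $x$. Then almost every draw from \eqref{eq:prior} satisfies Assumption~\ref{ass} with $\delta_0=\delta_\pi=0$ and $\nu=4\lfloor d/2\rfloor$.
\end{thm}

The condition on $\alpha$ holds in the contraction rate theorem and in the simulations of Meier et al.\ (2020). The conclusion carries over to their restricted priors, which are absolutely continuous with respect to \eqref{eq:prior}.

\section{Asymptotic Properties}\label{sec:asym}

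We first describe the eigenvalues of the true covariance relative to Whittle's (Theorem~\ref{th:trace}). The two main results are the separation rate (Theorem~\ref{th:sep}) and the rank threshold (Theorem~\ref{th:rank}).

\subsection{Relative eigenvalues}\label{sec:eig}

Standardize the Fourier coefficients as $Y_j=e^{i\omega_j/2}(2\pi f(\omega_j))^{-1/2}\tilde Z_j$. The vector in $\mathbb R^{2dN}$ that stacks $\sqrt2\,\Re Y_j$ and $\sqrt2\,\Im Y_j$ is standard normal under $P_W^n$. Let $\Sigma_n$ be its covariance matrix under $P^n$.

\begin{thm}\label{th:trace}
Under Assumption~\ref{ass} there is a compact interval in $(0,\infty)$ that contains the eigenvalues of all $\Sigma_n$ and all values $1/(1\pm\rho_{\theta,l}(\xi))$. If $\phi$ is twice continuously differentiable on this interval and $\phi(1)=\phi'(1)=0$, then
\[
 \tr\phi(\Sigma_n)=\frac{\log n}{2\pi}\sum_{\theta,l}\int_{\mathbb R}\Big[\phi\Big(\frac1{1+\rho_{\theta,l}(\xi)}\Big)+\phi\Big(\frac1{1-\rho_{\theta,l}(\xi)}\Big)\Big]d\xi+O(\max|\phi''|).
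\]
\end{thm}

\subsection{Separation rates}\label{sec:sep}

Let $F(y)=\arsinh^2\sqrt y$ for $y\ge0$ and $F(y)=-\arcsin^2\sqrt{-y}$ for $-1<y<0$. For $s$ in a neighborhood of $[0,1]$ put
\begin{equation}\label{eq:psi}
 \psi(s)=\frac1{2\pi^2}\sum_{\theta,l}\Big[F\big(\sinh^2u_{\theta,l}-s^2\eta_{\theta,l}^2\big)-(1-s)u_{\theta,l}^2+s\pi^2\delta_\theta^2\Big],
\end{equation}
and let $\psi^*=\max_{0\le s\le1}\psi(s)$.

\begin{thm}\label{th:sep}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] Uniformly for $s$ in a neighborhood of $[0,1]$, we have $\int(p^n)^s(p_W^n)^{1-s}\asymp n^{-\psi(s)}$.
\item[(b)] If $\nu=0$, then $P^n$ and $P_W^n$ are mutually contiguous. If $\nu>0$, then $\psi^*>0$ and
\[
 1-\TV(P^n,P_W^n)\asymp n^{-\psi^*}(\log n)^{-1/2}.
\]
\item[(c)] For fixed $s\in(0,1)$, the supremum of $\int(p^n)^s\tilde p^{\,1-s}$ over all product densities $\tilde p$ on $(\mathbb C^d)^N$ is also of exact order $n^{-\psi(s)}$. In particular $1-\TV(P^n,R)\lesssim n^{-\psi^*}$, uniformly over all laws $R$ under which $\tilde Z_1,\dots,\tilde Z_N$ are independent.
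\end{enumerate}
\end{thm}

The quantity in (b) is the smallest sum of error probabilities of a test between the two laws. By (c), the separation is caused by the dependence between frequencies. It cannot be removed by adjusting the variances, as in the debiased likelihood of Sykulski et al.\ (2019), or by choosing other marginal distributions.

\begin{remark}\label{rem}
The value $2\psi'(0)=\sum_{\theta,l}(\delta_\theta^2+u_{\theta,l}^2/\pi^2)$ agrees with the determinant exponents of Widom (1973) and Basor et al.\ (2023). Thus Fisher--Hartwig formulas correspond to the tangent of $\psi$ at zero. Moreover, H\"older's inequality and (a) with some $s>1$ give $P^n(A)\lesssim n^CP_W^n(A)^c$ for all events $A$ and some $c,C>0$. Bounds under Whittle's law that decay faster than every power of $n$ therefore still transfer to the true law. This is an instance of remote contiguity (Kleijn, 2021).
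\end{remark}

\subsection{Corrections of low rank}\label{sec:rank}

Since independence has to be given up, we ask how much dependence is needed. Let $\mathcal G_{n,r}$ be the set of centered Gaussian laws on $(\mathbb C^d)^N\cong(\mathbb R^{2d})^N$ whose covariance is the sum of a symmetric block diagonal matrix, with one block per frequency, and a symmetric matrix of rank at most $r$. This class contains all Gaussian factor models in which the frequencies are independent given $r$ latent variables.

\begin{thm}\label{th:rank}
Let Assumption~\ref{ass} hold with $\nu>0$, and let $r_n$ be nonnegative integers of the form
\begin{equation}\label{eq:rn}
 r_n=\frac{\nu}{\pi^2}\,\log n\,(\log\log n+x_n),\qquad x_n\to x\in[-\infty,\infty].
\end{equation}
Then, with $\erf(y)=2\pi^{-1/2}\int_0^ye^{-z^2}dz$,
\[
 \inf_{R\in\mathcal G_{n,r_n}}\TV(P^n,R)\longrightarrow\erf\Big(\frac{\bar\eta\sqrt\nu}{2\pi}\,e^{-x/2}\Big).
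\]
The limit is attained by laws whose block diagonal part is Whittle's covariance.
\end{thm}

The distance thus falls from one to zero in a window of width $\log n$. The sizes of the singularities only shift this window, and the leading term depends on $f$ through the integer $\nu$ alone. Theorem~\ref{th:prior} now answers the question from the Introduction.

\begin{corollary}
Let $f$ be drawn from the prior of Theorem~\ref{th:prior}. For $d=1$, the laws $P^n$ and $P_W^n$ are almost surely mutually contiguous. For $d\ge2$, almost surely $\TV(P^n,P_W^n)\to1$ at the rate in Theorem~\ref{th:sep}(b). If in this case $r_n/(\log n\log\log n)\to c$, then the distance from $P^n$ to $\mathcal G_{n,r_n}$ tends to one for $c<4\lfloor d/2\rfloor/\pi^2$ and to zero for $c>4\lfloor d/2\rfloor/\pi^2$.
\end{corollary}

\section{Illustration}\label{sec:ill}

\subsection{A constant spectral density}
The effect is already present for $k=1$ in \eqref{eq:prior}. Take $d=2$, $0<\kappa<1$ and
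\[
 f(\omega)=\frac1{2\pi}\begin{pmatrix}1&i\kappa\\-i\kappa&1\end{pmatrix},\qquad 0<\omega<\pi .
\]
Each component is white noise, but the cross-covariance at odd lags $h$ is $-2\kappa/(\pi h)$, which is not absolutely summable. Here $\nu=4$, $\bar\eta=\kappa/\sqrt{1-\kappa^2}$ and
\[
 \psi(s)=\frac2{\pi^2}\Big[\arsinh^2\big(\bar\eta\sqrt{1-s^2}\big)-(1-s)\artanh^2\kappa\Big].
\]
For $\kappa=0.9$ one finds $\psi^*\approx0.15$, so the separation is slow. The exponent is unbounded as $\kappa\to1$.

\subsection{Long memory}
For a univariate stationary and invertible fractional ARIMA process with memory parameter $0<|\delta|<1/2$, we have $\nu=1$, $\bar\eta=|\sin\pi\delta|$ and
\[
 \psi(s)=\frac{s\delta^2}2-\frac{\arcsin^2(s\sin\pi\delta)}{2\pi^2}.
\]
The critical rank is $\pi^{-2}\log n\log\log n$ to leading order, for every such $\delta$.

\section{Conclusion}\label{sec:concl}

For multivariate series, the Bernstein-Hpd-Gamma prior is concentrated on spectral densities at which Whittle's likelihood is not contiguous to the truth. We have found the exact rate of separation and the rank needed to remove it. These results concern the likelihoods. They do not say that the pseudo-posterior is inconsistent, and Remark~\ref{rem} offers a substitute for contiguity in proofs.

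If the jumps are unintended, the prior is easy to modify. Replacing the first and last weights in \eqref{eq:prior} by their real parts gives $\nu=0$ almost surely. If jumps or long memory are wanted, Theorem~\ref{th:rank} gives the cost of an accurate likelihood. Our optimal correction uses eigenvectors of $\Sigma_n$, and it would be useful to have a fast construction of the same rank. We have also left open whether the factor $(\log n)^{-1/2}$ can be included in the last bound of Theorem~\ref{th:sep}(c).

\appendix
\section{Proofs}

Throughout, $c>0$ denotes a constant that may decrease from line to line.

\subsection{Proofs of Section~\ref{sec:prior}}

\begin{proof}[Proof of Theorem~\ref{th:prior}]
Condition on $k$. Each $\Phi(I_{j,k})$ is infinitely divisible on the real vector space of Hermitian matrices, and its L\'evy measure is infinite and absolutely continuous. Such a law is absolutely continuous (Sato, 1999, Theorem~27.7). The singular matrices form a null set. So do the matrices whose imaginary part has rank below $2\lfloor d/2\rfloor$, the maximal rank of a real antisymmetric matrix. Hence almost surely all weights are Hpd, and $f$ is a polynomial that is Hpd on $[0,\pi]$. The claim follows from $f(0)=k\Phi(I_{1,k})$ and $f(\pi)=k\Phi(I_{k,k})$.
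\end{proof}

\subsection{Proofs of Section~\ref{sec:eig}}

We compare $K_n:=\Sigma_n-I$ with a fixed integral operator, and then compare this operator with two convolutions whose eigenvalues are explicit.

\subsubsection*{The covariance as an integral operator}
Put $Y_{-j}=\overline{Y_j}$. A unitary change of coordinates within each frequency turns $\Sigma_n$ into $(\E Y_jY_k^*)_{1\le|j|,|k|\le N}$. The real functions
\begin{equation}\label{eq:ej}
 e_j(\lambda)=\frac{\sin(n\lambda/2)}{\sqrt{2\pi n}\,\sin((\lambda-\omega_j)/2)}
 =\frac{e^{i\omega_j/2-i(n+1)\lambda/2}}{\sqrt{2\pi n}}\sum_{t=1}^ne^{it(\lambda-\omega_j)}
\end{equation}
are orthonormal on $(-\pi,\pi)$. With $W=f^{-1/2}$, the second expression gives
\[
 \E Y_jY_k^*=W(\omega_j)\Big(\int fe_je_k\Big)W(\omega_k).
\]

We use the coordinate $\tau=\log|\tan(\omega/2)|$, for which $|d\omega/d\tau|=|\sin\omega|=\sech\tau$. If $\omega,\lambda$ have coordinates $\tau,\tau'$, then
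\begin{equation}\label{eq:sin}
 \frac{|\sin((\omega-\lambda)/2)|}{|\sin\omega\sin\lambda|^{1/2}}=
 \begin{cases}|\sinh((\tau-\tau')/2)|,&\omega\lambda>0,\\ \cosh((\tau-\tau')/2),&\omega\lambda<0.\end{cases}
\end{equation}
We identify $L^2((-\pi,\pi),\mathbb C^d)$ with $L^2(\mathbb R,\mathbb C^{2d})$ by the unitary map $v\mapsto(\sin\omega)^{1/2}(v(\omega),v(-\omega))$, where $\omega=2\arctan e^\tau$. For $a\in\mathbb Z$, let $\Pi_a$ be multiplication by the indicator of $B_a=\{a\le\tau<a+1\}$.

Define cells $Q_j=[\omega_j-\frac{3\pi}{2n},\omega_j+\frac{\pi}{2n})$ and $Q_{-j}=-Q_j$ for $1\le j\le N$. Their distance from $0$ and $\pm\pi$ is at least $\pi/(2n)$, so their lengths in the coordinate $\tau$ satisfy
\begin{equation}\label{eq:len}
 |Q_j|_\tau\lesssim\frac1{n\sin\omega_j}\lesssim\frac1{\min(j,N+1-j)}.
\end{equation}
We identify a block matrix $(X_{jk})$ with the operator whose kernel, in the variable $\omega$, equals $\frac n{2\pi}X_{jk}$ on $Q_j\times Q_k$. This preserves nonzero eigenvalues and singular values. Let $J_q$ be multiplication by the indicator of the union of the cells with $q\le|j|\le N+1-q$.

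Let $S$ be the self-adjoint unitary operator with $Se^{ip\omega}=\operatorname{sgn}(p)e^{ip\omega}$ for $p\in\mathbb Z+\frac12$. Its principal value kernel is $i/(2\pi\sin((\omega-\lambda)/2))$. By \eqref{eq:sin} it is a convolution in the coordinate $\tau$. Its kernel and the Fourier transform of the kernel are
\begin{equation}\label{eq:S}
 \frac i{2\pi}\begin{pmatrix}\csch\frac\tau2&\sech\frac\tau2\\-\sech\frac\tau2&-\csch\frac\tau2\end{pmatrix},
 \qquad
 \hat S(z)=\begin{pmatrix}\tanh\pi z&i\sech\pi z\\-i\sech\pi z&-\tanh\pi z\end{pmatrix},\quad|\Im z|<\tfrac12 .
\end{equation}
For a matrix function $h$ put
\[
 H_n(h)=\Big(\int he_je_k-1_{\{j=k\}}h(\omega_j)\Big)_{1\le|j|,|k|\le N},\qquad H(h)=\tfrac12(ShS-h).
\]
The first lemma compares these operators when $h$ lives on a single scale. Write $\epsilon_m=\min(1,e^{|m|}/n)$.

\begin{lemma}\label{lem:scale}
Let $m\in\mathbb Z$. Let $h$ vanish outside $\{|\tau-m|\le1\}$, with $\|h\|\le1$ and with Lipschitz constant at most $e^{|m|}$ in $\omega$. For $a,a'\in\mathbb Z$ and $D=|a-m|+|a'-m|$,
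\begin{align}
 \|\Pi_aH(h)\Pi_{a'}\|+\|\Pi_aH_n(h)\Pi_{a'}\|&\lesssim e^{-D/2},\label{eq:sc1}\\
 \|\Pi_a(H_n(h)-J_1H(h)J_1)\Pi_{a'}\|&\lesssim\min(\epsilon_m^{1/3},e^{-D/2}).\label{eq:sc2}
\end{align}
\end{lemma}

\begin{proof}
We begin with two bounds for an arbitrary periodic Lipschitz function $h$. Write $\|\cdot\|_2$ for the $L^2$ norm. In terms of the Fourier coefficients of $h$, the kernel of $H(h)$ is
\begin{equation}\label{eq:hankel}
 k_h(\omega,\lambda)=-\frac1{2\pi}\sum_{p,p'\in\mathbb Z+1/2,\ pp'>0}\hat h(p+p')e^{ip\omega+ip'\lambda}.
\end{equation}
Thus $\|H(h)\|^2=\sum_\ell|\ell|\|\hat h(\ell)\|^2$. By Bessel's inequality,
\[
 \|H_n(h)\|^2\le\sum_k\int\|h-h(\omega_k)\|^2e_k^2=\int_{-\pi}^\pi F_n(y)\sum_k\|v_y(\omega_k)\|^2dy,
\]
where $v_y=h(\cdot+y)-h$ and $F_n(y)\lesssim1/(ny^2)$ is the Fej\'er kernel of mass one. We have $\sum_k\|v_y(\omega_k)\|^2\lesssim n\|v_y\|_2^2+\|v_y'\|_2^2/n$ and $\|v_y\|_2\le\min(2\|h\|_2,|y|\|h'\|_2)$. Therefore
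\begin{equation}\label{eq:global}
 \|H(h)\|^2\lesssim\|h\|_2\|h'\|_2,\qquad\|H_n(h)\|^2\lesssim\|h\|_2\|h'\|_2+\|h'\|_2^2/n .
\end{equation}

Now let $h$ be as in the statement, so that $\|h\|_2^2\lesssim e^{-|m|}$ and $\|h'\|_2^2\lesssim e^{|m|}$. No cell meets $B_a$ unless $e^{|a|}\lesssim n$, and the number of cells that do is $O(ne^{-|a|})$. Call $a$ far if $|a-m|$ exceeds a sufficiently large constant. In that case $h$ vanishes on $B_a$ and on all cells meeting it, and \eqref{eq:sin} gives
\[
 \|1_{\operatorname{supp}h}S\Pi_a\|^2+\sum_{j:\,Q_j\cap B_a\ne\emptyset}\int_{\operatorname{supp}h}e_j^2\lesssim e^{-|a-m|}.
\]
If both $a$ and $a'$ are far, \eqref{eq:sc1} follows from the Cauchy--Schwarz inequality. If only one is far, we use $\|S\|_\op=1$ or Bessel's inequality on the other side. If neither is far, we use \eqref{eq:global}.

In view of \eqref{eq:sc1}, it remains to prove the bound $\epsilon_m^{1/3}$ in \eqref{eq:sc2} when $e^{|m|}\le n$. Put $M=n\epsilon_m^{1/3}\le n$ and write $h=h_1+h_2$, where $h_1$ contains the Fourier modes $|\ell|<M$. Since $\|h_2\|_2\le\|h'\|_2/M$, \eqref{eq:global} gives
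\[
 \|H(h_2)\|^2+\|H_n(h_2)\|^2\lesssim e^{|m|}/M=\epsilon_m^{2/3}.
\]
For the function $e^{i\ell\lambda}$ with $0\le\ell<n$, \eqref{eq:ej} shows that the $(j,k)$ entry of $H_n$ equals
\[
 -\frac1n\sum_{t=1-\ell}^0e^{i(1/2-t)\omega_j+i(t+\ell-1/2)\omega_k}.
\]
Negative $\ell$ follow by conjugation. Comparing with \eqref{eq:hankel}, the kernel of $H_n(h_1)$ on $Q_j\times Q_k$ is exactly $k_{h_1}(\omega_j,\omega_k)$. The fundamental theorem of calculus in each variable now gives
\[
 \|H_n(h_1)-J_1H(h_1)J_1\|\lesssim\frac{\|\partial_1k_{h_1}\|_2+\|\partial_2k_{h_1}\|_2}n+\frac{\|\partial_1\partial_2k_{h_1}\|_2}{n^2}\lesssim\frac Mn=\epsilon_m^{1/3},
\]
because $\|k_{h_1}\|_2\lesssim1$ and $k_{h_1}$ has frequencies below $M$ in both variables.
\end{proof}

\subsubsection*{Passage to convolutions}
Associate the half-line $\mathbb R_0=(-\infty,0)$ with $\theta=0$ and $\mathbb R_\pi=[0,\infty)$ with $\theta=\pi$. Let $w(\tau)=e^{-\delta_\theta|\tau|}$ on $\mathbb R_\theta$ and $\delta=\max_\theta|\delta_\theta|<1/2$. Then $w(\tau)/w(\tau')\le e^{\delta|\tau-\tau'|}$. By Assumption~\ref{ass}, $W$ acts as multiplication by $w(\tau)V(\tau)$. Here $V$ is a Lipschitz function with two diagonal blocks, $V$ and $V^{-1}$ are bounded, and $\|V'(\tau)\|\lesssim e^{-\gamma|\tau|}$. At the infinite end of $\mathbb R_\theta$, $V$ tends to a positive multiple $V_\theta$ of $\diag(g(\theta),\overline{g(\theta)})^{-1/2}$. Put $W_0=e^{\delta_0\tau}V_0$ and $W_\pi=e^{-\delta_\pi\tau}V_\pi$ on the whole line, and define
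\[
 A=WSW^{-1},\quad A_\theta=W_\theta SW_\theta^{-1},\qquad \cK=\tfrac12(AA^*-I),\quad\cK_\theta=\tfrac12(A_\theta A_\theta^*-I).
\]
The kernels of $A-S$ and $A_\theta-S$ are $O(e^{-(1/2-\delta)|\tau-\tau'|})$. Indeed, the pole in \eqref{eq:S} occurs only in the diagonal blocks, where it is cancelled by the Lipschitz property. Hence all these operators are bounded.

\begin{lemma}\label{lem:disc}
The eigenvalues of $\Sigma_n$ are bounded away from $0$ and $\infty$. Moreover $\|\Pi_aK_n\|\lesssim1$ and $\|\Pi_a(K_n-J_1\cK J_1)\|\lesssim\epsilon_a^c$ for all $a\in\mathbb Z$.
\end{lemma}

\begin{proof}
Let $\chi_m=\max(0,1-|\tau-m|)$, so that $\sum_m\chi_m=1$. Up to a common constant factor, the functions $h_m=w(m)^2\chi_mf$ satisfy the conditions of Lemma~\ref{lem:scale}. Let $W_n$ equal $W(\omega_j)$ on $Q_j$ and zero off the cells. Since $A\chi_mA^*-\chi_m=2WH(\chi_mf)W$, we have
\[
 K_n=\sum_mw(m)^{-2}W_nH_n(h_m)W_n,\qquad\cK=\sum_mw(m)^{-2}WH(h_m)W,
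\]
with strong convergence. On $B_a$, both $W$ and $W_n$ are $O(w(a))$, and $w(a)\le w(m)e^{\delta|a-m|}$. So \eqref{eq:sc1} gives
\[
 \|\Pi_aK_n\Pi_{a'}\|\lesssim\sum_me^{-(1/2-\delta)D}\lesssim e^{-c|a-a'|}.
\]
This bounds $\|\Pi_aK_n\|$ and, by Schur's test, $\|\Sigma_n\|_\op$.

For the lower bound let $G(f)=(\int fe_je_k)_{j,k}$. Compressing the inequality $\left(\begin{smallmatrix}f&I\\I&f^{-1}\end{smallmatrix}\right)\ge0$ gives $G(f)^{-1}\le G(f^{-1})$. Thus $\Sigma_n^{-1}$ is at most the matrix $\Sigma_n$ formed with $f^{-1}$. That matrix is bounded, because $f^{-1}$ also satisfies Assumption~\ref{ass}.

Finally, \eqref{eq:len} gives $\|W-W_n\|\lesssim w(a)\epsilon_a$ on the part of $B_a$ covered by cells. The $m$th term of $\Pi_a(K_n-J_1\cK J_1)\Pi_{a'}$ therefore has norm at most a constant times
\[
 e^{\delta D}\big[\min(\epsilon_m^{1/3},e^{-D/2})+(\epsilon_a+\epsilon_{a'})e^{-D/2}\big].
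\]
Since $\epsilon_m,\epsilon_{a'}\le\min(1,\epsilon_ae^D)$, this is $O(\epsilon_a^{\kappa/3}e^{(\delta-1/2+\kappa)D})$ for each $\kappa\in(0,1)$. Choose $\kappa<1/2-\delta$ and sum over $m$ and $a'$.
\end{proof}

\begin{lemma}\label{lem:model}
The operator $\cK_\theta$ is convolution with a kernel $k_\theta(\tau)=O(e^{-c|\tau|})$. The eigenvalues of $I+\hat k_\theta(\xi)$ are $1/(1\pm\rho_{\theta,l}(\xi))$, $1\le l\le d$. The operator $\cM=\sum_\theta1_{\mathbb R_\theta}\cK_\theta1_{\mathbb R_\theta}$ satisfies $\|\Pi_a(\cK-\cM)\|\lesssim e^{-c|a|}$.
\end{lemma}

\begin{proof}
The convolution $A_\theta$ has symbol $V_\theta\hat S(z)V_\theta^{-1}$, with $z=\xi+i\delta_0$ for $\theta=0$ and $z=\xi-i\delta_\pi$ for $\theta=\pi$. As $\Re z\to\pm\infty$, $\hat S(z)$ tends exponentially fast to $\pm\diag(I,-I)$, which commutes with $V_\theta$. So the symbol of $\cK_\theta$ extends holomorphically to a strip around the real axis and decays exponentially there. Shifting the contour gives the bound on $k_\theta$.

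The singular values of $g(\theta)^{-1/2}\overline{g(\theta)}^{\,1/2}$ are $e^{-u_{\theta,l}}$. By the singular value decomposition, the symbol of $A_\theta$ is unitarily equivalent to the direct sum over $u=u_{\theta,l}$ of
\[
 \begin{pmatrix}\tanh\pi z&ie^{-u}\sech\pi z\\-ie^{u}\sech\pi z&-\tanh\pi z\end{pmatrix}.
\]
This matrix has determinant $-1$, so its singular values are $e^{\pm y}$ for some $y\ge0$. Its Frobenius norm gives
\[
 \cosh2y=\frac{\sinh^2\pi\xi+\sin^2\pi\delta_\theta+\cosh2u}{\cosh^2\pi\xi-\sin^2\pi\delta_\theta},
\]
which is equivalent to $\tanh y=\rho_{\theta,l}(\xi)$. The eigenvalues of $I+\hat k_\theta(\xi)$ are thus $(1+e^{\pm2y})/2=1/(1\mp\tanh y)$.

The kernel of $A-A_\theta$ is $O(e^{-c|\tau-\tau'|})$ everywhere. If $\tau,\tau'\in\mathbb R_\theta$, the bound on $V'$ supplies a further factor $e^{-\gamma\min(|\tau|,|\tau'|)}$. Hence $\|\Pi_m(A-A_\theta)\|$ and $\|(A-A_\theta)\Pi_m\|$ are $O(e^{-c|m|})$ for $m\in\mathbb R_\theta$ and $O(1)$ otherwise. Also $\|\Pi_aA_\theta\Pi_m\|_\op\lesssim e^{-c|a-m|}$. For $a\in\mathbb R_\theta$ we obtain
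\[
 2\|\Pi_a(\cK-\cK_\theta)\|\le\|\Pi_a(A-A_\theta)\|\|A\|_\op+\sum_m\|\Pi_aA_\theta\Pi_m\|_\op\|(A-A_\theta)\Pi_m\|\lesssim e^{-c|a|}.
\]
The decay of $k_\theta$ gives the same bound for $\|\Pi_a(\cK_\theta-\cM)\|$.
\end{proof}

Let $1\le q\le\log^5n$. Then $J_q$ is the indicator of $\{-L_0\le\tau<L_\pi\}$, where $L_\theta=\log(n/q)+O(1)$. Let $\cC_q$ be the direct sum of the operators on $[-L_0,0)$ and $[0,L_\pi)$ with the periodized kernels $\sum_{\ell\in\mathbb Z}k_\theta(\tau-\tau'+\ell L_\theta)$. Fourier series diagonalize these operators, so the eigenvalues of $\cC_q$ are
\begin{equation}\label{eq:eigs}
 \frac1{1\pm\rho_{\theta,l}(2\pi\ell/L_\theta)}-1,\qquad\theta\in\{0,\pi\},\quad1\le l\le d,\quad\ell\in\mathbb Z .
\end{equation}
Call a sequence of operators \emph{negligible} if it is the sum of one of rank $o(\log n)$ and one of Hilbert--Schmidt norm $o(1)$.

\begin{lemma}\label{lem:per}
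We have $\sum_a\|\Pi_a(K_n-\cC_1)\|=O(1)$. If $q\to\infty$, then $\|J_q(K_n-\cK)J_q\|\to0$ and $J_qK_nJ_q-\cC_q$ is negligible.
\end{lemma}

\begin{proof}
Write
\[
 J_qK_nJ_q-\cC_q=J_q(K_n-\cK)J_q+J_q(\cK-\cM)J_q+(J_q\cM J_q-\cC_q).
\]
Only blocks with $e^{|a|}\lesssim n/q$ contribute. By Lemma~\ref{lem:disc}, the sum $\sum_a\|\Pi_a\,\cdot\,\|$ is $O(q^{-c})$ for the first term. By Lemma~\ref{lem:model} it is $O(1)$ for the second. A compression of a fixed Hilbert--Schmidt operator is negligible, as one sees by truncating that operator at rank $\lfloor\sqrt{\log n}\rfloor$. This applies to the second term.

The third term consists of the summands $\ell\ne0$ of the periodized kernels. After a translation and a reflection, those with $\ell=\pm1$ are compressions of the fixed kernels $k_\theta(\pm(y+y'))$ on $(0,\infty)^2$. They are therefore negligible, and their block sums are bounded by the decay of $k_\theta$. The remaining summands add up to $O(e^{-cL_\theta})$ pointwise.
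\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trace}]
The interval exists by Lemma~\ref{lem:disc}. Put $E=K_n-\cC_1$ and $X_y=\cC_1+yE$ for $0\le y\le1$. By convexity the interval contains the spectrum of $I+X_y$. Write $\phi'(1+x)=x\phi_1(x)$, so that $|\phi_1|\le\max|\phi''|$. For polynomial $\phi$,
\[
 \Big|\frac d{dy}\tr\phi(I+X_y)\Big|=|\tr(\phi_1(X_y)X_yE)|\le\max|\phi''|\sum_a\|X_y\Pi_a\|\|\Pi_aE\|\lesssim\max|\phi''|,
\]
by Lemmas~\ref{lem:disc} and~\ref{lem:per}. Hence $\tr\phi(\Sigma_n)=\tr\phi(I+\cC_1)+O(\max|\phi''|)$. This extends to all admissible $\phi$ by approximating $\phi''$ uniformly. By \eqref{eq:eigs}, $\tr\phi(I+\cC_1)$ consists of Riemann sums for the stated integrals, with $L_\theta/(2\pi)$ points per unit length. The integrands have $L^1$ norm and total variation $O(\max|\phi''|)$, and $L_\theta=\log n+O(1)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:sep}}

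From here on we work in the real standardized coordinates, in which $P^n=N(0,\Sigma_n)$ and $P_W^n=N(0,I)$. If $\tilde p$ is the density of $N(0,B)$, a Gaussian integral gives
\begin{equation}\label{eq:hell}
 -2\log\int(p^n)^s\tilde p^{\,1-s}=\log\det\big((1-s)\Sigma_n+sB\big)-(1-s)\log\det\Sigma_n-s\log\det B,
\end{equation}
provided that $(1-s)\Sigma_n+sB$ is positive definite.

\begin{proof}[Proof of Theorem~\ref{th:sep}]
(a) Let $M_n(s)=\int(p^n)^s(p_W^n)^{1-s}$. By \eqref{eq:hell}, $-\log M_n(s)=\tr\phi_s(\Sigma_n)$, where
\[
 2\phi_s(x)=\log(s+(1-s)x)-(1-s)\log x .
\]
For $s$ in a neighborhood of $[0,1]$, Theorem~\ref{th:trace} applies uniformly to $\phi_s$ and to its first two derivatives in $s$. The coefficient of $\log n$ is
\begin{equation}\label{eq:psiint}
 \frac1{4\pi}\sum_{\theta,l}\int\big[\log(1-s^2\rho_{\theta,l}^2)-s\log(1-\rho_{\theta,l}^2)\big]d\xi .
\end{equation}
For $y>-1$ we have $\int\log(1+y\sech^2\pi\xi)\,d\xi=2F(y)/\pi$, as one checks by differentiating in $y$ and substituting $\tanh\pi\xi$. Together with \eqref{eq:rho}, this shows that \eqref{eq:psiint} equals $\psi(s)$. Thus
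\begin{equation}\label{eq:cum}
 \partial_s^j\log M_n(s)=-\psi^{(j)}(s)\log n+O(1),\qquad j=0,1,2 .
\end{equation}

(b) If $\nu=0$, then $\psi=0$. So $M_n(s)$ is bounded for some $s>1$ and some $s<0$, and H\"older's inequality gives mutual contiguity.

If $\nu>0$, \eqref{eq:psiint} shows that $\psi''<0$ and $\psi(0)=\psi(1)=0$. Hence $\psi^*>0$, and the maximum is attained at some $s\in(0,1)$. We use exponential tilting, as in Bahadur and Ranga Rao (1960). Let $\Lambda=\log(p^n/p_W^n)$, and let $\E_s$ refer to the Gaussian density $(p^n)^s(p_W^n)^{1-s}/M_n(s)$. Then
\[
 1-\TV(P^n,P_W^n)=M_n(s)\,\E_s\min\big(e^{(1-s)\Lambda},e^{-s\Lambda}\big).
\]
Under this density $\Lambda=\mu+\sum_jc_j(\zeta_j^2-1)$, with independent standard normal $\zeta_j$ and uniformly bounded $c_j$. By \eqref{eq:cum}, $\mu=O(1)$ and the variance is $\sigma^2\asymp\log n$. The Berry--Esseen theorem gives a normal approximation with error $O(\sum_j|c_j|^3/\sigma^3)=O(1/\sigma)$. Every unit interval therefore has probability $O(1/\sigma)$, and a sufficiently long fixed interval around zero has probability at least $c/\sigma$. So the expectation is of exact order $1/\sigma$.

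(c) The lower bound is part (a). For the upper bound we use Theorem~6.2 of Lieb (1990) in the following form. Let $\mathcal Q$ be a positive semidefinite quadratic form, let $\pi_j$ be surjective linear maps, and let $0<s<1$. Then the supremum of $\int e^{-\mathcal Q(y)}\prod_j\tilde p_j(\pi_jy)^{1-s}dy$ over probability densities $\tilde p_j$ equals the supremum over centered Gaussian densities. It thus suffices to show that, over block diagonal $B>0$, \eqref{eq:hell} is at least its value at $B=I$ minus a constant.

Let $E_j$ be the projection onto the $2d$ coordinates of frequency $j$. By Lemmas~\ref{lem:disc} and~\ref{lem:model}, $\|K_n-J_1\cM J_1\|=O(1)$. With $1_j$ the indicator of $Q_j\cup Q_{-j}$, the bound on $k_\theta$ gives $\|1_j\cM1_j\|+\|\cM1_j\|^2\lesssim|Q_j|_\tau$. By \eqref{eq:len} it follows that
\begin{equation}\label{eq:diag}
 \sum_j\|E_jK_nE_j\|^2+\sum_j\|K_nE_j\|^4=O(1).
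\end{equation}
Put $X=(1-s)((1-s)I+sB)^{-1}$. This matrix is block diagonal with $0<X<I$, and $B=I$ corresponds to $X_0=(1-s)I$. Up to a term that does not depend on $B$, \eqref{eq:hell} equals
\[
 \sum_x\Big[(1-s)\log\frac{1-s}x+s\log\frac s{1-x}\Big]+\log\det(I+K_nX),
\]
where $x$ runs through the eigenvalues of $X$. The sum vanishes at $X_0$ and is at least $2\|X-X_0\|^2$ by Pinsker's inequality. The gradient of the last term is
\[
 (I+K_nX)^{-1}K_n=K_n-K_nX^{1/2}(I+X^{1/2}K_nX^{1/2})^{-1}X^{1/2}K_n .
\]
The inverse on the right is bounded uniformly over $0\le X\le I$, because $K_n\ge-(1-c)I$. By \eqref{eq:diag}, the block diagonal part of the gradient has Frobenius norm at most some constant $C$. So \eqref{eq:hell} exceeds its value at $B=I$ by at least $2\|X-X_0\|^2-C\|X-X_0\|\ge-C^2/8$.

For the last assertion, let $\tilde p$ be the density of the absolutely continuous part of $R$. It is a product of subprobability densities. Now use $\min(p^n,\tilde p)\le(p^n)^s\tilde p^{\,1-s}$ with the maximizing $s$.
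\end{proof}

\subsection{Proofs of Section~\ref{sec:rank}}

We use two standard facts about $d_n=\TV(N(0,I),N(0,I+X_n))$.
\begin{itemize}
\item[(G1)] If $\|X_n\|\to\infty$, then $d_n\to1$. Indeed, the Hellinger affinity is the product of $(2\sqrt{1+x}/(2+x))^{1/2}$ over the eigenvalues $x$ of $X_n$, and this tends to zero.
\item[(G2)] If $\|X_n\|_\op\to0$ and $\|X_n\|^2\to v$, then $d_n\to\erf(\sqrt v/4)$. Indeed, by Lyapunov's theorem the log likelihood ratio converges in law to $N(-v/4,v/2)$ under $N(0,I)$.
\end{itemize}

Let $\sigma_1(X)\ge\sigma_2(X)\ge\dots$ be the singular values of $X$. Then $T_r(X)=(\sum_{j>r}\sigma_j(X)^2)^{1/2}$ is the distance from $X$ to the operators of rank at most $r$. We say that a sequence $X_n$ \emph{has the profile} if
\[
 T_{r_n}(X_n)^2\to v(x):=4\nu\bar\eta^2e^{-x}/\pi^2
\]
for every finite $x$ and every sequence $r_n$ as in \eqref{eq:rn}. Negligible perturbations preserve this property, since changing $r_n$ by $o(\log n)$ does not change $x$. The property implies
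\begin{equation}\label{eq:conseq}
 \sigma_{r_n+1}(X_n)\to0,\qquad T_{\lfloor\log^2n\rfloor}(X_n)\to0 .
\end{equation}
For the first claim, comparison with $x-1$ gives $\sigma_{r_n+1}(X_n)^2\log n=O(1)$. For the second, let $x\to\infty$.

If $X_n$ is self-adjoint with spectrum in a fixed compact subset of $(-1,\infty)$, the profile also passes to $(I+X_n)^{-1}-I$. To see this, note that $|y|/(1+y)$ lies between $|y|/(1+|y|)$ and $|y|(1+C|y|)$ on that set. Both bounds increase with $|y|$, so by \eqref{eq:conseq} the singular values beyond $r_n$ change by a uniform factor $1+o(1)$.

\begin{lemma}\label{lem:profile}
The sequence $K_n$ has the profile. So does $J_qK_nJ_q$ if $q\to\infty$ and $q\le\log^5n$.
\end{lemma}

\begin{proof}
We first treat $\cC_q$, for which $L_\theta=\log n+O(\log\log n)$. Pairs $(\theta,l)$ with $\eta_{\theta,l}=0$ contribute only zeros to \eqref{eq:eigs}. For each of the other $\nu$ pairs and each sign, the eigenvalue at $\xi=2\pi\ell/L_\theta$ is a continuous function of $\xi$ without zeros. Its modulus is $2\eta_{\theta,l}e^{-\pi|\xi|}(1+o(1))$ as $|\xi|\to\infty$.

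Fix $y\in\mathbb R$ and put $\varepsilon=2\bar\eta e^{-y/2}(\log n)^{-1/2}$. For each pair and sign, the number of eigenvalues of modulus above $\varepsilon$ is $\pi^{-2}L_\theta(\log(2\eta_{\theta,l}/\varepsilon)+o(1))$. The squares of the others form, up to a factor $1+o(1)$, two geometric series with total $L_\theta\varepsilon^2/(2\pi^2)$. Summing over pairs and signs, there are
\[
 \frac\nu{\pi^2}\log n\,(\log\log n+y+o(1))
\]
eigenvalues of modulus above $\varepsilon$, and the squares of the rest add up to $v(y)+o(1)$. Since $T_r$ is monotone in $r$ and $v$ is continuous, $\cC_q$ has the profile.

By Lemma~\ref{lem:per}, so does $J_qK_nJ_q$. Finally, $K_n-J_qK_nJ_q$ has rank $O(q)$ and is therefore negligible for $q=\lfloor\sqrt{\log n}\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
By monotonicity in $r$ we may assume that $x$ is finite. The claimed limit is $\erf(\sqrt{v(x)}/4)$. Standardization acts within each frequency, so it preserves $\mathcal G_{n,r}$.

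For the upper bound, let $L$ be the part of the spectral decomposition of $K_n$ that belongs to the $r_n$ eigenvalues of largest modulus. Then $I+L$ is positive definite, and $N(0,I+L)$ agrees with $P^n$ in these eigendirections. In the remaining directions, (G2) applies with $v=v(x)$, by Lemma~\ref{lem:profile} and \eqref{eq:conseq}.

For the lower bound, let $R_n$ have covariance $I+\Delta+L$, with $\Delta$ block diagonal and $L$ of rank at most $r_n$. It suffices to consider a subsequence along which $\TV(P^n,R_n)$ has a limit below one. Discarding frequencies does not increase this distance and preserves the form of the covariance. We do so twice in order to make $\Delta$ small, and keep the notation $\Delta,L$ for the restricted matrices.

First retain only the frequencies $q\le j\le N+1-q$, where $q=\lfloor\log^5n\rfloor$. By (G1) and Lemma~\ref{lem:disc},
\[
 \|\Delta+L-J_qK_nJ_q\|=O(1).
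\]
Let $k=\lfloor\log^2n\rfloor$, so that $r_n\le k$ for large $n$. By Lemma~\ref{lem:profile} and \eqref{eq:conseq}, $T_{2k}(\Delta)=O(1)$, and hence $\sigma_{k^2}(\Delta)=O(1/k)$. As $\Delta$ is block diagonal, discarding at most $k^2$ further frequencies leaves $\|\Delta\|_\op=O(1/k)$.

Let $U$ be the union of the cells discarded in this second step. By \eqref{eq:len}, its length in the coordinate $\tau$ is $O(k^2/q)=o(1)$. The bound on $k_\theta$ gives $\|\cM1_U\|\to0$. Also $\|(\cK-\cM)1_U\|\to0$, because $\cK-\cM$ has a fixed square integrable kernel. By Lemma~\ref{lem:per}, the second step therefore changes $J_qK_nJ_q$ by $o(1)$ in Hilbert--Schmidt norm. Let $\Sigma$ be the covariance of the remaining coordinates under $P^n$. We have shown that $\Sigma-I$ has the profile, and hence so does $\Sigma^{-1}-I$.

After multiplication of the data by $\Sigma^{-1/2}$, the two laws are $N(0,I)$ and $N(0,I+X)$, where
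\[
 X=(\Sigma^{-1}-I)+\Sigma^{-1/2}L\Sigma^{-1/2}+\Sigma^{-1/2}\Delta\Sigma^{-1/2}.
\]
Weyl's inequalities give $\sigma_j(X)\ge\sigma_{j+r_n}(\Sigma^{-1}-I)-O(1/k)$. With $j_0=\lfloor\sqrt{\log n}\rfloor$ we obtain
\[
 \Big(\sum_{j_0<j\le k}\sigma_j(X)^2\Big)^{1/2}\ge T_{r_n+j_0}(\Sigma^{-1}-I)-T_{r_n+k}(\Sigma^{-1}-I)-O(k^{-1/2})\longrightarrow\sqrt{v(x)} .
\]
By (G1), $\|X\|=O(1)$, so the singular values in this sum tend to zero uniformly. Project onto the corresponding eigenvectors of $X$, and pass to a further subsequence along which the sum converges. Then (G2) shows that the limit of $\TV(P^n,R_n)$ is at least $\erf(\sqrt{v(x)}/4)$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Bahadur, R.~R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31: 1015--1027.
\item Basor, E., Ehrhardt, T., and Virtanen, J.~A. (2023). Asymptotics of block Toeplitz determinants with piecewise continuous symbols. arXiv:2307.00825.
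\item Choudhuri, N., Ghosal, S., and Roy, A. (2004). Contiguity of the Whittle measure for a Gaussian time series. \emph{Biometrika}, 91: 211--218.
\item Hurvich, C.~M. and Beltrao, K.~I. (1993). Asymptotics for the low-frequency ordinates of the periodogram of a long-memory time series. \emph{J. Time Ser. Anal.}, 14: 455--472.
\item Karnik, S., Zhu, Z., Wakin, M.~B., Romberg, J., and Davenport, M.~A. (2019). The fast Slepian transform. \emph{Appl. Comput. Harmon. Anal.}, 46: 624--652.
\item Kirch, C., Edwards, M.~C., Meier, A., and Meyer, R. (2019). Beyond Whittle: Nonparametric correction of a parametric likelihood with a focus on Bayesian time series analysis. \emph{Bayesian Anal.}, 14: 1037--1073.
\item Kleijn, B.~J.~K. (2021). Frequentist validity of Bayesian limits. \emph{Ann. Statist.}, 49: 182--202.
\item Landau, H.~J. and Widom, H. (1980). Eigenvalue distribution of time and frequency limiting. \emph{J. Math. Anal. Appl.}, 77: 469--481.
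\item Lieb, E.~H. (1990). Gaussian kernels have only Gaussian maximizers. \emph{Invent. Math.}, 102: 179--208.
\item Liu, Y., Kirch, C., Lee, J.~E., and Meyer, R. (2024). A nonparametrically corrected likelihood for Bayesian spectral analysis of multivariate time series. \emph{Comput. Statist. Data Anal.}, 199. arXiv:2306.04966.
\item Meier, A., Kirch, C., and Meyer, R. (2020). Bayesian nonparametric analysis of multivariate time series: A matrix Gamma process approach. \emph{J. Multivariate Anal.}, 175. arXiv:1811.10292.
\item Oseledets, I. and Tyrtyshnikov, E. (2006). A unifying approach to the construction of circulant preconditioners. \emph{Linear Algebra Appl.}, 418: 435--449.
\item Robinson, P.~M. (1995). Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.}, 23: 1048--1072.
\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
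\item Subba Rao, S. and Yang, J. (2021). Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain. \emph{Ann. Statist.}, 49: 2774--2802.
\item Sykulski, A.~M., Olhede, S.~C., Guillaumin, A.~P., Lilly, J.~M., and Early, J.~J. (2019). The debiased Whittle likelihood. \emph{Biometrika}, 106: 251--266.
\item Widom, H. (1973). Toeplitz determinants with singular generating functions. \emph{Amer. J. Math.}, 95: 333--383.
\item Yeung, M.-C. and Chan, R.~H. (1993). Circulant preconditioners for Toeplitz matrices with piecewise continuous generating functions. \emph{Math. Comp.}, 61: 701--718.
\end{list}

\end{document}
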